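# Exact Typability Conditions for Fractional Ownership Types with Pointer Arithmetic and Ghost Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka, Sakayori and Kobayashi proved that ownership refinement types ensure the safety of first-order programs with pointer arithmetic. We show that a typing ensures a second property: every finite run has a *hand-back*, a consistent choice of the cells that each call returns to its caller. For an extension of their system with ghost integers and address reasoning, and relative to first-order arithmetic, the two properties are also sufficient for a simply typed program to be typable. The characterization is quantitative: multiples of $1/k$ suffice as ownerships exactly when the hand-backs can be chosen so that each cell is leaked by fewer than $k$ calls. The resulting classes form a strict infinite hierarchy, which collapses for programs without pointers to pointers.

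**Keywords:** Ownership Types, Refinement Types, Pointer Arithmetic, Expressiveness

## 1 Introduction

An assignment through one pointer can invalidate the refinement type of another. ConSORT [13] prevents this by giving each pointer a fractional ownership. Tanaka et al. [11] extended the method to pointer arithmetic, and Fujiwara et al. [6] extended it to nested arrays. The main theorem of each work is soundness: typable programs are safe. Soundness does not tell us which safe programs the ownership discipline excludes, or what the fractions contribute. This paper answers both questions.

**Review of Fractional Ownership.** A pointer of type $(\lambda i.\tau)\,\mathbf{ref}^r$ owns the amount $r(i)$ of the cell at offset $i$. Reading needs a positive amount, writing needs $1$, and the amounts for one cell total at most $1$. Ownership always sits on an access path starting at a variable. A function can therefore return ownership only through its parameters and its result.

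Consider the following function.

```
drop(y) { let z = *y in let z' = alloc 1 in y := z'; *z }
```

The program $P_k$ below calls it $k-1$ times.

```
let x = alloc 1 in let y = alloc 1 in
y := x; drop(y);  ...  y := x; drop(y);
*x
```

Each call needs a share of the cell of `x` and destroys the path along which it could return that share. We say that the call *leaks* the cell. Shares of $1/k$ suffice to type $P_k$. If `drop` wrote to `z`, however, the first call would consume all the ownership, and the safe program $P_2$ would have no typing.

**Our Results.** We turn this observation into a condition on runs that mentions neither types nor fractions. A *hand-back* selects, at each return, a set of cells connected to the parameters and the result. The set must contain every cell that is used both during and after the call, if one of the two uses is a write. Membership in a selected set itself counts as a use.

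To separate the limits of ownership from those of the refinement logic, we extend the system of [11] with ghost integers and reasoning about addresses. Ownership remains attached to access paths. For simply typed first-order programs, and relative to first-order arithmetic, Theorem 3.4 states:

> A program is typable with ownerships that are multiples of $1/k$ if and only if it is safe and every finite run has a hand-back in which each cell is leaked by fewer than $k$ calls. With unrestricted fractions, the same holds without the bound on leaks.

The "only if" direction also applies to the rules of [11], under the two side conditions of Proposition 3.1. It thus strengthens the conclusion of their soundness theorem. The "if" direction shows that, in the extended system, this stronger conclusion is exact.

The difficulty in the "if" direction is deciding what to lend to a callee. Lending everything fails, because whatever the callee disconnects is lost. Lending only the accessed cells also fails, because the callee may need other cells to carry ownership back. We derive a correct choice from a maximal hand-back.

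Sections 2 and 3 present the language, the type system and the main theorem. Section 4 gives its consequences. Section 5 covers related work, and Section 6 concludes. The two directions of the theorem are proved in Appendices A and B.

## 2 Target Language

### 2.1 Syntax

Terms, atoms and expressions are given by

$$
\begin{aligned}
u &::= n \mid x \mid y\ \mathsf{op}\ z \mid y\boxplus z\\
A &::= u \mid \mathbf{alloc}\ y \mid {*y} \mid x:=y \mid f(\bar y) \mid \mathbf{assume}(\varphi)\mid \mathbf{assert}(\varphi)\\
e &::= A \mid \mathbf{let}\ x=e_1\ \mathbf{in}\ e_2 \mid \mathbf{ifnp}\ x\ \mathbf{then}\ e_1\ \mathbf{else}\ e_2 .
\end{aligned}
$$

A program consists of mutually recursive definitions $f\mapsto(\bar x)e$ and a closed main expression. Bound variables are distinct. Sequencing, and terms in argument positions, abbreviate $\mathbf{let}$.

All programs are simply typed. We call simple types *sorts*: sort $0$ is $\mathbf{int}$, and sort $d+1$ consists of pointers to sort $d$.

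Formulas are first-order formulas over $(\mathbb Z,+,\times,<)$, in which a pointer variable stands for a pair of integer variables. *Definable* means definable by such a formula, with rationals and finite objects coded as usual. Each $\mathsf{op}$ is a total definable function.

The alias hints of [11] are abbreviations. The hint $\mathbf{alias}(x=y\boxplus z)$ means $\mathbf{assume}(x=y\boxplus z)$, and $\mathbf{alias}(x={*y})$ means $\mathbf{let}\ x'={*y}\ \mathbf{in}\ \mathbf{assume}(x=x')$.

### 2.2 Operational Semantics

A pointer is a pair $(a,i)$ of a base and an offset, tagged with its sort. We put $(a,i)\boxplus j=(a,i+j)$ and $\mathbf{null}=(0,0)$. Pointers with the same sort and base form a *region*. A heap $H$ maps finitely many pointers, called *cells*, to values of the appropriate sorts.

Each occurrence of an expression $e$ has two program points, $\mathrm{in}(e)$ and $\mathrm{out}(e)$. At $\mathrm{out}(e)$ an additional variable $\mathit{res}$ holds the value of $e$. A *frame* consists of a point and values for the variables in scope there. A *state* consists of a counter $N$, a heap and a stack of frames. Initially $N=1$, the heap is empty, and the only frame is at the entry of the main expression.

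A step acts on the top frame as follows.

- Structural steps enter and leave the subexpressions of $\mathbf{let}$ and $\mathbf{ifnp}$. A $\mathbf{let}$ renames $\mathit{res}$ to $x$ after $e_1$ and discards $x$ after $e_2$. An $\mathbf{ifnp}$ enters $e_1$ if $x\le0$, and $e_2$ otherwise.
- Terms, reads and assignments have their usual meaning. Assignments, and successful $\mathbf{assume}$ and $\mathbf{assert}$ atoms, return $0$.
- $\mathbf{alloc}\ y$ creates the cells $(N,i)$ for $0\le i<y$, returns $(N,0)$ and increments $N$. New integer cells hold arbitrary integers, and new pointer cells hold $\mathbf{null}$.
- A call pushes a frame for the function body. At the exit of the body, a return step pops that frame and passes $\mathit{res}$ to the caller.

A failed $\mathbf{assume}$ halts the program, like **AliasFail** in [11]. A state is *erroneous* if it is about to assert a false formula or access a pointer outside $\mathrm{dom}(H)$.

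A *run* is a finite or infinite sequence $S_0\to S_1\to\cdots$ from the initial state. Step $t$ leads from $S_t$ to $S_{t+1}$, and $H_t$ is the heap of $S_t$. A program is *safe* if no run contains an erroneous state. This is the conclusion of [11, Theorem 3.3].

**Remark 1.** Variable allocation sizes and null initialization follow [6]. Choosing bases by a counter is invisible to the programs of [11], which compare pointers only for equality. □

## 3 Type System

### 3.1 Types

Types and environments have the forms

$$
\kappa ::= \mathbf{int}\mid(\lambda i.\{\nu:\kappa\mid\varphi\})\,\mathbf{ref}^{\,r},
\qquad
\Gamma ::= \exists\bar g.(\psi\mid\Delta).
$$

Here $\Delta$ maps pointer variables to types, and an omitted variable owns nothing. The formula $\psi$ collects the refinements of variables. The $\bar g$ are *ghost* integer variables, which do not occur in the program. An ownership $r$ is a definable function, with nonnegative rational values, of the variables and indices in scope. Refinements may constrain pointers as well as integers.

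A function type has the form

$$\forall\bar g.\ (\psi\mid\Delta)\to\exists\bar h.(\psi'\mid\Delta').$$

Two special variables are available everywhere. The variable $\mathit{next}$ denotes $N$ and may not occur in any $\Delta$. The constant ghost $\mathit{seed}$ predicts uninitialized values. For this purpose we fix a definable function $\mathrm{init}$ such that every finite partial map from $\mathbb Z^2$ to $\mathbb Z$ is extended by $\mathrm{init}(s,\cdot,\cdot)$ for some $s$.

It is convenient to read $\Delta$ path by path. A *path* is $\pi=x[i_1]\cdots[i_l]$, where $l$ is at most the sort of $x$. It is a *cell path* if $l\ge1$. For a cell path, the $l$-th level of $\Delta(x)$ gives an ownership $\mathrm{own}(\pi)$ and a refinement $\mathrm{ref}(\pi,\nu)$. For $l=0$, we let $\mathrm{ref}(x,\nu)$ be $\nu=x$.

A path is *live* if every cell path among its prefixes, including itself, has positive ownership. All other paths are read as having ownership $0$ and refinement $\mathbf{true}$. This builds in the well-formedness condition of [11]. We identify maps with equivalent $\mathrm{own}$ and $\mathrm{ref}$.

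The sum $\Delta_1+\Delta_2$ adds ownerships and conjoins refinements, path by path. For a live path $\pi$, the map $\Delta+(\pi:\kappa)$ likewise adds $\kappa$ to the proper extensions of $\pi$. A substitution that identifies two variables of $\Delta$ adds their types.

### 3.2 Typing Rules

Fix a type for each function. A judgment has the form $\Gamma\vdash e\Rightarrow\Gamma'$. The free variables of $\Gamma$ must be among the variables in scope at $\mathrm{in}(e)$, the ghost parameters of the enclosing function, $\mathit{seed}$ and $\mathit{next}$. The environment $\Gamma'$ may also mention $\mathit{res}$.

**Atoms.** Each rule for an atom may be used under a common prefix $\exists\bar g$ on both sides. The following rules have input $(\psi\mid\Delta)$.

- **T-Term.** The output for $u$ is $(\psi\wedge \mathit{res}=u\mid\Delta)$.
- **T-Assume, T-Assert.** The output is $(\psi\wedge\varphi\wedge \mathit{res}=0\mid\Delta)$. T-Assert requires $\models\psi\Rightarrow\varphi$.
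- **T-MkArray.** The output formula is $\psi[\mathit{next}-1/\mathit{next}]\wedge \mathit{res}=(\mathit{next}-1,0)$. The map gains the paths $\mathit{res}[i]$ for $0\le i<y$, with ownership $1$ and no ownership below them. Their refinement is $\nu=\mathrm{init}(\mathit{seed},\mathrm{base}(\mathit{res}),i)$ for integer cells and $\nu=\mathbf{null}$ otherwise.
- **T-Deref.** For $*y$, we require $\models\psi\Rightarrow\mathrm{own}(y[0])>0$. The output formula is $\psi\wedge\mathrm{ref}(y[0],\mathit{res})$, and $\nu=\mathit{res}$ is conjoined to the refinement of $y[0]$.
- **T-Assign.** For $x:=y$, we require $\models\psi\Rightarrow\mathrm{own}(x[0])=1$. The output formula is $\psi\wedge \mathit{res}=0$. The refinement of $x[0]$ becomes $\nu=y$, and its proper extensions get ownership $0$.

For a call, let $f$ have the function type displayed above. Let $\sigma$ replace its parameters by $\bar y$ and its ghost parameters by arithmetic terms. If $\bar h$ is fresh and $\mathit{next}$ occurs in neither $\sigma$ nor $\psi_0$, then **T-Call** gives

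$$
(\psi_0\wedge\sigma\psi\mid\Delta_0+\sigma\Delta)\vdash f(\bar y)\Rightarrow
\exists\bar h.(\psi_0\wedge\sigma\psi'\mid\Delta_0+\sigma\Delta').
$$

**Compound expressions.** The rules **T-Let**, **T-If** and **T-Sub** are

$$
\frac{\Gamma\vdash e_1\Rightarrow\Gamma_1\qquad\Gamma_1[x/\mathit{res}]\vdash e_2\Rightarrow\Gamma'}
{\Gamma\vdash\mathbf{let}\ x=e_1\ \mathbf{in}\ e_2\Rightarrow\Gamma'}
$$

$$
\frac{\Gamma\wedge x\le0\vdash e_1\Rightarrow\Gamma'\qquad\Gamma\wedge x>0\vdash e_2\Rightarrow\Gamma'}
{\Gamma\vdash\mathbf{ifnp}\ x\ \mathbf{then}\ e_1\ \mathbf{else}\ e_2\Rightarrow\Gamma'}
$$

$$
\frac{\Gamma\le\Gamma_1\qquad\Gamma_1\vdash e\Rightarrow\Gamma_2\qquad\Gamma_2\le\Gamma'}{\Gamma\vdash e\Rightarrow\Gamma'}
$$

**Subtyping.** With bound variables renamed apart, $\exists\bar g.(\psi\mid\Delta)\le\exists\bar h.(\psi'\mid\Delta')$ holds if

$$\models\psi\Rightarrow\exists\bar h.(\psi'\wedge\chi)$$

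for a formula $\chi$ of one of the following three kinds.

*Weakening.* On every cell path, the ownership in $\Delta'$ is at most that in $\Delta$, and the refinement in $\Delta$ implies that in $\Delta'$.

*Alias.* Here $\Delta=\Delta_0+(\pi:\kappa)$ and $\Delta'=\Delta_0+(\pi':\kappa')$, where $\kappa'$ is $\kappa$ with its outermost index $i$ replaced by $i-z$. The formula says that $\pi$ and $\pi'$ are live in $\Delta_0$ and that, in $\Delta_0$,

$$\forall\nu,\nu'.\ \mathrm{ref}(\pi,\nu)\wedge\mathrm{ref}(\pi',\nu')\Rightarrow\nu=\nu'\boxplus z.$$

*Move.* Here $\Delta=\Delta_1+\Delta_2$ and $\Delta'=\Delta_1'+\Delta_2'$, where summands may be empty. Let $c$ be a pointer of the sort of $\pi$. A live path $\pi[i]$ *may denote* $c$ if $c=\nu\boxplus i$ for some $\nu$ satisfying $\mathrm{ref}(\pi,\nu)$. It *must denote* $c$ if this holds for all such $\nu$. Let $\bot$ be a dummy path with ownership $0$ and refinement $\mathbf{true}$. The formula says:

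- **(M1)** No two cell paths of the same $\Delta_j'$ may denote the same pointer.
- **(M2)** For every $c$ and all $\pi_1',\pi_2'$, where $\pi_j'$ is $\bot$ or a path of $\Delta_j'$ that may denote $c$, there are $\pi_1,\pi_2$, where $\pi_j$ is $\bot$ or a path of $\Delta_j$ that must denote $c$, such that

$$
\sum_j\mathrm{own}(\pi_j')\le\sum_j\mathrm{own}(\pi_j)
\quad\text{and}\quad
\forall\nu.\ \bigwedge_j\mathrm{ref}(\pi_j,\nu)\Rightarrow\bigwedge_j\mathrm{ref}(\pi_j',\nu).
$$

Paths have finitely many shapes, so all three conditions are arithmetic formulas. None of them mentions a heap.

A *typing* of a program consists of a derivation for each function body, from its input environment to its output environment, and a derivation for the main expression with input $(\mathit{next}=1\mid\emptyset)$.

**Proposition 3.1.** *Suppose that a program is typed by the rules of [11] with definable ownerships. Suppose also that the arguments of each call are distinct, and that $y$ has positive ownership at offset $0$ in each hint $\mathbf{alias}(x={*y})$. Then the program has a typing here, whose ownerships are sums of those in the given derivation.*

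Both side conditions are needed for safety. Without them, a call $f(y,y)$ could duplicate ownership, and a hint could read outside the heap.

*Proof.* Put the refinements of integer variables into $\psi$, and proceed by induction on the derivation. The subtyping of [11] is an instance of Weakening, which also forgets the new facts about addresses, $\mathit{seed}$ and $\mathit{next}$. At a call, let $\Delta_0$ contain the variables that are not arguments.

For a variable, a pointer addition, a read or an assignment, our rule records an equation between the source and the copy. For integers, this equation gives the required refinements. For pointers, it justifies an Alias step that transfers the required summand.

After a hint, one Alias step moves the entire type of $x$ to $y$ or $y[0]$. Weakening replaces the sum by the equivalent sum required in [11], and a second Alias step moves the new share of $x$ back. The remaining rules translate directly. □

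### 3.3 Soundness and Its Converse

A set $Z\subseteq\mathrm{dom}(H)$ is *rooted* in a state if each $c\in Z$ has a *parent*: a variable of the top frame, or a cell of $Z$, that holds a pointer into the region of $c$. A parent cell has a higher sort than its child, so following parents always ends at a variable. A cell is *reachable* if it belongs to some rooted set.

An *activation* $\alpha$ in a run is the main expression or one execution of a call. Its frame first appears at time $\mathrm{beg}\,\alpha$. Its return step is step $\mathrm{end}\,\alpha$, and we put $\mathrm{end}\,\alpha=\infty$ if the run has no such step. Time $t$ is *during* $\alpha$ if $\mathrm{beg}\,\alpha\le t\le\mathrm{end}\,\alpha$, and *after* $\alpha$ if $t>\mathrm{end}\,\alpha$. A step *writes* a cell if it allocates it or assigns to it.

**Definition 3.2.** Let $(Z_\alpha)$ be a family of sets of cells, one for each call that returns in a given run. A cell $c$ is *used* at time $t$ if step $t$ reads or writes $c$, or if $t=\mathrm{end}\,\alpha$ and $c\in Z_\alpha$. The family is a *hand-back* if the following hold for each returning call $\alpha$.

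- **(H1)** $Z_\alpha$ is rooted in $S_{\mathrm{end}\,\alpha}$.
- **(H2)** If $c$ is used during $\alpha$ and after $\alpha$, and one of these two uses is a write, then $c\in Z_\alpha$.

A returning call $\alpha$ *leaks* $c$ if $c\notin Z_\alpha$, the cell $c$ is used during $\alpha$, and $c$ is used again after $\alpha$ but during the caller of $\alpha$. A *$k$-hand-back* is a hand-back in which each cell is leaked by fewer than $k$ calls. An $\infty$-hand-back is any hand-back.

**Example 3.3.** Consider the function

```
set(y1, y2) { let z = *y1 in z := 1; let z' = alloc 1 in y1 := z' }
```

Call it with two distinct cells that both point to a cell $c$, and then read $c$. By (H2), the call must hand back $c$. By (H1), it must also hand back the cell of `y2`, which it never accesses. That cell must have been lent to the call, which is why membership in $Z_\alpha$ counts as a use. □

**Theorem 3.4 (Exact typability).** *For a simply typed program $P$ and $k\in\{1,2,\dots\}\cup\{\infty\}$, the following are equivalent.*

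- *(a) $P$ has a typing in which every ownership value is a multiple of $1/k$.*
- *(b) $P$ has a typing in which every positive ownership value exceeds $1/(k+1)$.*
- *(c) $P$ is safe, and every finite run of $P$ has a $k$-hand-back.*

*For $k=\infty$, conditions (a) and (b) place no restriction on ownerships.*

The implication (a)⇒(b) is immediate. Appendix A proves (b)⇒(c) by tracking the total ownership of each cell. Appendix B proves (c)⇒(a) by turning hand-backs into a distribution of ownership over the stack, and then expressing that distribution in types.

**Remark 2.** Appendix A never uses definability, and it uses subtyping only through Lemma A.2. Hence (b)⇒(c) persists with arbitrary predicates and ownership functions, and with any further subtyping rules that satisfy that lemma. □

## 4 Consequences

Let $\mathcal T_k$ be the class of programs described by Theorem 3.4. By (c), these classes increase with $k$.

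### 4.1 The Power of Fractions

**Corollary 4.1.** *The following inclusions are strict, already for programs with sorts at most $2$:*

$$
\mathcal T_1\subsetneq\mathcal T_2\subsetneq\cdots\subsetneq\bigcup_{k<\infty}\mathcal T_k\subsetneq\mathcal T_\infty\subsetneq\{\text{safe programs}\}.
$$

*Proof.* All programs in this proof are safe. Let $c$ be the cell of `x` in $P_k$. It is unreachable at each return of `drop`, so in a complete run all $k-1$ calls leak it. Handing back just the cell of `y` gives a hand-back with no other leaks. Thus $P_k\in\mathcal T_k\setminus\mathcal T_{k-1}$ for $k\ge2$.

Next, allocate `x` and `y`, read `n` from an uninitialized cell, and call

```
loop(n, x, y) { ifnp n then *x else (y := x; drop(y); loop(n-1, x, y)) }
```

Let `drop` hand back the cell of `y`, and let `loop` hand back nothing. This shows that the program is in $\mathcal T_\infty$. For $n>0$, every hand-back of the complete run has at least $n$ leaks of $c$, so the program is in no finite level.

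Finally, replace `*z` by `z := 1` in $P_2$. Then (H2) requires the call to hand back $c$, and (H1) forbids it. □

The finite levels are separated without our extensions. The rules of [11], with inner ownerships depending on outer indices as in [6], type $P_k$: each `y := x` passes $1/k$ of $c$ to `y`, and `drop` consumes it. For $k\ge2$, Proposition 3.1 shows that no such derivation has all its positive ownerships above $1/k$.

The ownership terms of [6] and the inference templates of [11] take finitely many values. A typing with finitely many values satisfies (b) for some finite $k$. Ownerships of that form therefore cannot type the `loop` program in our system, whatever refinements are used.

### 4.2 When Safety Suffices

A call $\alpha$ *detaches* a cell if the cell is reachable in $S_{\mathrm{beg}\,\alpha}$ but not in $S_{\mathrm{end}\,\alpha}$.

**Corollary 4.2.** *If no call in any run of $P$ detaches a cell, then $P$ is safe if and only if $P\in\mathcal T_1$. This covers all programs without pointers to pointers, and all programs that never overwrite a non-null pointer.*

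*Proof.* Let $Z_\alpha$ contain all cells reachable at $\mathrm{end}\,\alpha$, so that (H1) holds. It suffices to show that $Z_\alpha$ contains every cell used both during and after $\alpha$.

A cell that exists at $\mathrm{beg}\,\alpha$ and is used during $\alpha$ is reachable at $\mathrm{beg}\,\alpha$, by Lemma B.3. It is not detached, so it lies in $Z_\alpha$.

Let $X$ be the set of cells allocated during $\alpha$ that are not in $Z_\alpha$. After the return, no variable and no cell outside $X$ points into a region of $X$. Indeed, pointers older than $\alpha$ cannot do so. The result and the cells of $Z_\alpha$ cannot do so, by the definition of $Z_\alpha$. Every cell outside $X$ written during $\alpha$ is in $Z_\alpha$. Later steps preserve this separation, so no cell of $X$ is used after $\alpha$. □

**Corollary 4.3.** *Deleting assertions or alias hints that always succeed preserves membership in $\mathcal T_k$. So does inserting assertions that always succeed.*

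*Proof.* The runs of the two programs correspond. Assertions use no cells, and deleting a hint can only remove a read. Removing reads preserves (H1) and (H2) and creates no leaks. □

Thus correct hints cannot overcome the separations of Corollary 4.1, and true assertions never require finer fractions than memory safety does.

### 4.3 Checking a Run

By Theorem 3.4, every untypable program has a finite run that is erroneous or has no hand-back. The latter property is easy to test.

**Proposition 4.4.** *Whether a given finite run has a hand-back is decidable in time polynomial in the size of the run, with its states listed explicitly.*

*Proof.* Start with $Z_\alpha=\mathrm{dom}(H_{\mathrm{end}\,\alpha})$. Repeatedly remove a cell $c$ from a set $Z_\beta$ if it has no parent, or if its use at $\mathrm{end}\,\beta$, together with a write, violates (H2) for some call. By induction, every hand-back is contained in the current family.

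When the process stops, (H1) holds. Any remaining violation of (H2) involves only reads and writes, so it also occurs in every smaller family. Hence a hand-back exists exactly when the final family is one. □

### 4.4 Limitations

The implication (c)⇒(a) concerns the extended system, and we do not claim it for the unchanged rules of [11]. It is relative to arithmetic truth. The typings it constructs depend on the whole program and use nonlinear arithmetic, so it provides no inference algorithm. The language has no recursive sorts, deallocation or concurrency.

## 5 Related Work

The closest works are the soundness theorems of Tanaka et al. [11] and Fujiwara et al. [6], the latter mechanized in Rocq. Both build on ConSORT [13], and fractional permissions go back to Boyland [3]. Our types follow these works, and our Alias rule abstracts their rules for hints. We know of no earlier exact description of typability for this discipline, or of the effect of bounding its fractions.

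Relative completeness is due to Cook [4]. It has been established for separation logic [12, 2] and for Iris-based logics [7]. Those logics can own a cell without an access path to it, so the obstruction studied here does not arise. The obstruction is related to the cutpoints of Rinetzky et al. [8], which are objects in a callee's heap that the caller can also reach by other routes. A hand-back allows such objects and constrains only their later use.

The devices in our refinement logic are borrowed. Ghost integer parameters give completeness for functional programs in [14], and polymorphic function types are suggested in [11]. Address information in types appears in [10, 9], and a predicate for the next fresh cell in [12]. The variable $\mathit{seed}$ is a prophecy variable [1]. Esen et al. [5] describe heap contents by a seed and a clock in their complete heap encoding, which involves no ownership. Appendix B.3 uses the same indexing.

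## 6 Conclusion

For simply typed first-order programs, fractional ownership types with ghost integers and address reasoning accept exactly the safe programs whose finite runs have hand-backs, relative to arithmetic. The number of unavoidable leaks determines how fine the fractions must be. It remains to be seen whether hand-backs computed from test runs can guide ownership inference.

## Appendix A. Proof of Soundness

A *holding* is a finitely supported map from cells to nonnegative rationals. We state the main invariant, derive (b)⇒(c) from it, and then prove it.

**Lemma A.1.** *A finite run of a typed program contains no erroneous state. Moreover, one can attach a holding to every frame of every state so that:*

1. *The holdings of $S_t$ vanish outside $\mathrm{dom}(H_t)$, and their sum $T_t$ is at most $1$ everywhere. Their values are sums of ownership values of the typing.*
2. *The support of the top holding is rooted.*
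3. *A frame's holding is constant while the frame is suspended.*
4. *$T_{t+1}(c)\le T_t(c)$ for all $c\in\mathrm{dom}(H_t)$.*
5. *The top holding of $S_t$ is positive at $c$ if step $t$ reads $c$, and is $1$ at $c$ if step $t$ assigns to $c$.*

### A.1 From Holdings to Hand-Backs

Assume (b) and fix a finite run. Lemma A.1 gives safety. Let $Z_\alpha$ be the support of the top holding at $\mathrm{end}\,\alpha$, so that (H1) holds. At every use of a cell other than its allocation, the top holding is then positive at that cell.

For (H2), suppose that $c\notin Z_\alpha$ is used during and after $\alpha$. Let $q$ be the amount of $c$ held by the frames below $\alpha$. This amount is constant during $\alpha$, and $T_{\mathrm{end}\,\alpha}(c)=q$.

- The earlier use gives $q<1$. If it is a write, it gives $q=0$.
- By item 4, the later use gives $q>0$. If it is a write, it gives $q=1$.

Hence neither use is a write, which proves (H2).

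Now let $k$ be finite, and let $\alpha_1,\dots,\alpha_n$, with $n\ge1$, be the calls that leak $c$. Let $t_j$ be the last use of $c$ during $\alpha_j$. By (H2), this use is not a write.

The intervals $I_j=[t_j,\mathrm{end}\,\alpha_j]$ are disjoint. This is clear for calls that are not nested. If $\alpha_i$ lies strictly inside $\alpha_j$, then $c$ is used after $\alpha_i$ during the caller of $\alpha_i$, and so $t_j>\mathrm{end}\,\alpha_i$.

At time $t_j$, the top frame holds more than $1/(k+1)$ of $c$. At $\mathrm{end}\,\alpha_j$, only the frames below $\alpha_j$ hold any of $c$, and their amounts have not changed. Thus $T(c)$ falls by more than $1/(k+1)$ over each $I_j$. After the last interval $c$ is used again, so more than $1/(k+1)$ remains. Therefore $(n+1)/(k+1)<1$, that is, $n<k$. □

### A.2 Environments and Subtyping

Fix a heap $H$ and a valuation $\eta$. The value of the path $x$ is $\eta(x)$. If $\pi$ has value $v$, then $\pi[i]$ *denotes* $v\boxplus i$ and has value $H(v\boxplus i)$.

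The pair $(H,\eta)$ *satisfies* $\Delta$ if every live cell path denotes a cell of $H$ whose content satisfies the refinement of that path. The resulting holding maps $c$ to the sum of the ownerships of the live paths denoting $c$. The pair satisfies $\exists\bar g.(\psi\mid\Delta)$ with holding $w$ if some extension of $\eta$ satisfies $\psi$ and satisfies $\Delta$ with holding $w$.

The live paths of a sum are those of its summands. Hence a sum is satisfied exactly when both summands are, and their holdings add.

**Lemma A.2.** *If $(H,\eta)$ satisfies $\Gamma$ with holding $w$, and $\Gamma\le\Gamma'$, then it satisfies $\Gamma'$ with a holding $w'\le w$.*

*Proof.* Choose values for $\bar h$ that satisfy $\psi'\wedge\chi$. The case of Weakening is immediate. For Alias, the paths $\pi[i]\cdots$ and $\pi'[i+z]\cdots$ denote the same cells and receive the same contributions from $\kappa$ and $\kappa'$.

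For Move, we show by induction on length that each live cell path $\pi'$ of $\Delta_j'$ is satisfied. By induction, its immediate prefix has a value that satisfies the refinement of that prefix. So $\pi'$ denotes some pointer $c$, and it may denote $c$.

Apply (M2), with $\bot$ on the other side. Since $\mathrm{own}(\pi')>0$, at least one of the resulting paths $\pi_1,\pi_2$ is not $\bot$. Each such path actually denotes $c$, because $\Delta$ is satisfied. Thus $c\in\mathrm{dom}(H)$, and $H(c)$ satisfies the refinements of $\pi_1$ and $\pi_2$. It therefore satisfies that of $\pi'$.

By (M1), at most one live path of each $\Delta_j'$ denotes a given cell $c$. Applying (M2) to these paths gives $w'(c)\le w(c)$. □

### A.3 Proof of Lemma A.1

Choose $s$ so that every integer cell $(a,i)$ allocated in the run initially holds $\mathrm{init}(s,a,i)$. Each expression occurrence $e$ is typed by exactly one rule instance other than T-Sub. Call its environments $\Gamma_{\mathrm{in}(e)}$ and $\Gamma_{\mathrm{out}(e)}$.

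For each frame we maintain a valuation that extends its variables, fixes its ghost parameters, and maps $\mathit{seed}$ to $s$. The invariant is as follows.

- If the top frame is at $p$, its valuation, with $\mathit{next}=N$, satisfies $\Gamma_p$. This defines its holding.
- A suspended frame satisfies the part $(\psi_0\mid\Delta_0)$ of its T-Call instance, with fixed values for the existential prefix. This defines its holding. The parameters and ghost parameters of the next frame have the values prescribed by $\sigma$.
- The holdings sum to at most $1$.

The invariant holds initially. It implies items 1 and 2. With the premises of T-Deref, T-Assign and T-Assert, it also implies item 5 and excludes erroneous states. We check that every step preserves the invariant and satisfies items 3 and 4.

*Structural steps.* The environments at consecutive points are connected by subtyping steps, possibly after renaming $\mathit{res}$ or adding the true branch condition. Lemma A.2 applies.

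*Terms, assumptions, assertions and reads.* The heap and the holdings do not change, and the added formulas are true.

*Allocation.* Existing live paths keep their values. The new cells had total ownership $0$ and now have $1$. Their refinements hold by the choice of $s$. Only the formula of the top frame mentions $\mathit{next}$, and T-MkArray updates it correctly.

*Assignment.* The path $x[0]$ owns $1$ of the assigned cell, so no other live path of any frame denotes that cell. Hence the only live paths whose values can change are $x[0]$ and its extensions. T-Assign gives $x[0]$ its new refinement and removes the ownership of its extensions.

*Call.* The holding splits between $\Delta_0$ and $\sigma\Delta$. The new frame satisfies the input environment of the function with the second part. Lemma A.2 then leads to the environment at the entry of the body.

*Return.* By Lemma A.2, the callee satisfies the output environment of the function with no larger holding. Combining this with $(\psi_0\mid\Delta_0)$ gives the output of T-Call. □

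## Appendix B. Proof of the Converse

Assume (c). For each $s$, let $R_s$ be the unique maximal run whose integer cells are initialized by $\mathrm{init}(s,\cdot,\cdot)$. Its states are definable from $s$ and $t$, by the usual coding of finite sequences. Definability below is always uniform in $s$.

The key step is the following lemma. In it, $\mathrm{new}_t$ is $1$ on the cells allocated by step $t$ and $0$ elsewhere.

**Lemma B.1.** *There are definable holdings $w_t$, one for each state of $R_s$, and $v_\beta$, one for each call, with the following properties. If $k$ is finite, their values are multiples of $1/k$.*

1. *The support of $w_t$ is rooted in $S_t$.*
2. *If step $t$ reads $c$, then $w_t(c)>0$. If it assigns to $c$, then $w_t(c)=1$.*
3. *If step $t$ starts the call $\beta$, then $w_t=v_\beta+w_{t+1}$. The support of $v_\beta$ is rooted in $S_t$, and none of its cells is written during $\beta$.*
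4. *If step $t$ is the return of $\beta$, then $w_{t+1}\le v_\beta+w_t$.*
5. *For every other step, $w_{t+1}\le w_t+\mathrm{new}_t$.*

Appendix B.1 constructs the supports of these holdings, and Appendix B.2 assigns the amounts. Appendix B.3 builds a typing from them.

### B.1 A Maximal Hand-Back

**Lemma B.2.** *The run $R_s$ has a definable $k$-hand-back with the following property.*

- **(H3)** *Let $\beta$ be a returning call made by $\alpha$. If $c$ is used after $\beta$ and during $\alpha$, and $Z_\beta\cup\{c\}$ is rooted in $S_{\mathrm{end}\,\beta}$, then $c\in Z_\beta$.*

*Proof.* Each finite prefix of $R_s$ has finitely many $k$-hand-backs, and at least one by (c). Restricting one to a shorter prefix gives a $k$-hand-back. Call one *viable* if it extends to every longer finite prefix. By finiteness, every prefix has a viable $k$-hand-back, and each viable one has a viable extension to the next prefix.

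Order finite sets of cells by a definable linear order that extends inclusion. Order families lexicographically, listing calls by their return times. The greatest viable families of the successive prefixes are compatible, and they are definable. Their union is a $k$-hand-back of $R_s$, since any violation would appear in a finite prefix. It is lexicographically greatest, and hence maximal under inclusion among $k$-hand-backs.

Suppose that (H3) fails for $\beta$ and $c$. Let $t'$ be a use of $c$ after $\beta$ and during $\alpha$. Add $c$ to $Z_\beta$. We show that the result is a $k$-hand-back, contradicting maximality.

Condition (H1) holds by assumption. There is one new use, at $\mathrm{end}\,\beta$, and it is not a write. Let $\gamma\ne\beta$ be an activation. If the new use is during $\gamma$, then $\gamma$ is $\alpha$ or encloses $\alpha$, so $t'$ is also during $\gamma$. If the new use is after $\gamma$, then so is $t'$. A new violation of (H2) would therefore yield an old one.

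Suppose that a call $\gamma$ now leaks $c$ but did not before. By the preceding observation, $c$ was already used during $\gamma$. So the new use is the only use of $c$ after $\gamma$ and during the caller of $\gamma$. That caller is $\beta$, since otherwise $t'$ would also qualify. Thus $\gamma$ is the unique call made by $\beta$ that contains the last old use of $c$ during $\beta$. In that case $\beta$ leaked $c$ before and no longer does. The number of leaks has not increased. □

Fix this hand-back. If $\alpha$ is the top activation at time $t$, define

$$
U(t)=\{c\in\mathrm{dom}(H_t)\mid c\text{ is used at some time in }[t,\mathrm{end}\,\alpha]\}.
$$

**Lemma B.3.** *The set $U(t)$ is rooted in $S_t$. This holds for any run and any family satisfying (H1).*

*Proof.* Call a region *good* if it has no cell in $H_t$, or if in $S_t$ some variable of $\alpha$ or some cell of $U(t)$ points into it. We claim that, throughout $[t,\mathrm{end}\,\alpha]$, the following point into good regions: all pointers in the frames from $\alpha$ upward, and all pointers in cells written since time $t$.

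The claim holds at time $t$. Suppose that it holds at some time, and that a pointer cell is used at that time other than by allocation. Either the cell has been written since $t$, or it belongs to $U(t)$ and still has its content from $H_t$. In both cases it points into a good region. So reads preserve the claim. Every other step only copies or shifts pointers, or creates null pointers or pointers into new regions.

It follows that every cell used in the interval lies in a good region. A newly allocated cell does so by definition. A cell that is read or assigned is addressed by a variable. A member of some $Z_\gamma$ has a parent, which is a variable or a cell used at the same time.

For a cell of $U(t)$, lying in a good region means having a parent. □

For a returning call $\beta$, let

$$K_\beta=U(\mathrm{end}\,\beta+1)\setminus Z_\beta.$$

These are the cells that the caller keeps. If $\beta$ does not return, let $K_\beta=\emptyset$.

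**Lemma B.4.** *Let step $t$ start the call $\beta$. No cell of $K_\beta$ is written during $\beta$, and $K_\beta$ is rooted in $S_t$. Moreover, $U(t)=K_\beta\cup U(t+1)$, and $K_\beta\cap U(t+1)$ is the set of cells leaked by $\beta$.*

*Proof.* The case where $\beta$ does not return is immediate. Otherwise, a cell $c\in K_\beta$ is used after $\beta$ and is not in $Z_\beta$. By (H2), it is neither allocated nor assigned during $\beta$.

By Lemma B.3, $c$ has a parent with respect to $U(\mathrm{end}\,\beta+1)$. If that parent were $\mathit{res}$ or a cell of $Z_\beta$, then (H3) would give $c\in Z_\beta$. So the parent is a variable that the caller already had at time $t$, or a cell of $K_\beta$. In either case it holds the same pointer in $S_t$. Hence $K_\beta$ is rooted in $S_t$.

Both $K_\beta$ and $U(t+1)$ are now seen to be subsets of $U(t)$. A cell of $U(t)$ that is used during $\beta$ lies in $U(t+1)$. Any other cell of $U(t)$ is outside $Z_\beta$ and is used later during the caller, so it lies in $K_\beta$. The last claim is the definition of a leak. □

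### B.2 Proof of Lemma B.1

Put $w_0=0$, and define the holdings step by step.

- At the return of $\beta$, let $w_{t+1}$ be $v_\beta+w_t$ restricted to $U(t+1)$.
- At the start of $\beta$, give a cell that lies in only one of $K_\beta$ and $U(t+1)$ entirely to $v_\beta$ or to $w_{t+1}$, respectively. Split each leaked cell as described below.
- At any other step, let $w_{t+1}$ be $w_t+\mathrm{new}_t$ restricted to $U(t+1)$.

If every split has two positive parts, then induction and Lemma B.4 show that $w_t$ has support $U(t)$ and $v_\beta$ has support $K_\beta$. For $k=\infty$, we split in halves.

For finite $k$, fix a cell $c$. Let $\omega(t)$ be the innermost call that leaks $c$ and during which $t$ lies, or the main activation if there is none. Let $m(t)$ count the calls $\gamma$ that leak $c$ and satisfy $t<\mathrm{beg}\,\gamma\le\mathrm{end}\,\omega(t)$. When step $t$ starts a call that leaks $c$, give the callee $(1+m(t+1))/k$ and keep the rest.

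We prove by induction on the steps that

$$
w_t(c)\ge\frac{1+m(t)}k\quad\text{if }c\in U(t),
\qquad
v_\beta(c)\ge\frac{1+m(\mathrm{end}\,\beta+1)}k\quad\text{if }c\in K_\beta .
$$

When $c$ is allocated, the bound holds because fewer than $k$ calls leak $c$. A call that does not leak $c$ leaves $\omega$ unchanged and does not increase $m$, and the amount is passed or kept whole. For a call $\beta$ that leaks $c$, both bounds follow from

$$m(t)=1+m(t+1)+m(\mathrm{end}\,\beta+1).$$

At the return of $\beta$, a cell $c\in U(t+1)$ lies in $K_\beta$ or in $Z_\beta$. In the first case we use the bound for $v_\beta$. In the second case $\beta$ does not leak $c$, so $m(t+1)=m(t)$. The remaining steps do not change $m$. Hence all splits have positive parts, and all amounts are multiples of $1/k$.

The construction is a recursion on $t$ over finite definable data, so it is definable. With Lemmas B.3 and B.4, it gives every assertion of Lemma B.1 except the one about assignments.

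Suppose that step $t^*$ assigns to $c$. We show that no restriction at a step $t<t^*$ discards any part of $c$. Let $\alpha$ be the top activation at time $t+1$. If the holding being restricted is positive at $c$, then $c$ is used during $\alpha$.

- If $t^*\le\mathrm{end}\,\alpha$, then $c\in U(t+1)$.
- Otherwise (H2) gives $c\in Z_\alpha$. So $c$ is used at $\mathrm{end}\,\alpha$, and again $c\in U(t+1)$.

At time $t^*$, the full amount $1$ of $c$ is therefore divided among $w_{t^*}$ and the holdings $v_\beta$ of the pending calls. The cell is written during each of those calls, so $v_\beta(c)=0$ by Lemma B.4. Hence $w_{t^*}(c)=1$. □

### B.3 Construction of the Typing

Under a given valuation, say that $\Delta$ *presents* $w$ in $H$ if three conditions hold: $\Delta$ is satisfied with holding $w$, distinct live cell paths denote distinct cells, and the refinement of each live path has exactly one solution.

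**Lemma B.5.** *Suppose that, under one valuation and in one heap, $\Delta_j$ presents $w^j$ and $\Delta_j'$ presents $\hat w^j$ for $j=1,2$. If $\hat w^1+\hat w^2\le w^1+w^2$, then the Move formula holds under that valuation.*

*Proof.* For these maps, "may denote", "must denote" and "denotes" coincide. This gives (M1).

For (M2), let $\pi_j$ be the live path of $\Delta_j$ that denotes $c$, or $\bot$ if there is none. The inequality holds by assumption. If both $\pi_j'$ are $\bot$, the implication is trivial. Otherwise some $\pi_j$ is not $\bot$. Its refinement forces $\nu=H(c)$, and this value satisfies the refinements of both $\pi_j'$. □

A *layout* of a rooted set is a choice of a parent for each of its cells. It assigns to each cell $c$ the path $\pi[i]$, where $\pi$ is the path of the parent and $i$ is the offset of $c$ from the pointer that the parent holds.

Given a holding $w$ and a layout of its support, give the path of $c$ the ownership $w(c)$ and the refinement $\nu=H(c)$. Give all other paths ownership $0$. The resulting map presents $w$. If the data are definable from $\mathit{seed}$ and $t$, this is a legal map $\Delta(t)$ whose ownerships and refinements depend only on $\mathit{seed}$, $t$ and the indices. Whenever several layouts are admissible, we take the one with the least code. For values of $\mathit{seed}$ and $t$ at which the data do not exist, the map is empty.

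For a point $p$, let $\mathrm{At}_p(g,t)$ be a formula stating the following. The run $R_{\mathit{seed}}$ has a state $S_t$ whose top frame is at $p$ and began at time $g$, and $\mathit{next}$ and the variables in scope have their values in $S_t$. Let $\Delta_p(t)$ be the map that presents $w_t$, and put

$$\Gamma_p=\exists t.(\mathrm{At}_p(g,t)\mid\Delta_p(t)).$$

In the main expression we take $g=0$. A function with body $e$ receives the type

$$\forall g.\ (\mathrm{At}_{\mathrm{in}(e)}(g,g)\mid\Delta_{\mathrm{in}(e)}(g))\to\Gamma_{\mathrm{out}(e)}.$$

Its input environment is a subtype of $\Gamma_{\mathrm{in}(e)}$, with witness $t=g$. The same holds for the initial environment of the main expression, with witness $t=0$.

It remains to derive $\Gamma_{\mathrm{in}(e)}\vdash e\Rightarrow\Gamma_{\mathrm{out}(e)}$, by induction on $e$. We use the following consequence of Lemma B.5.

> (∗) Suppose that every valuation satisfying $\psi$ satisfies $\mathrm{At}_p(g,t+1)$ and makes $\Delta$ present a holding at least $w_{t+1}$ in $H_{t+1}$. Then $\exists t.(\psi\mid\Delta)\le\Gamma_p$.

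**Let and conditionals.** Each structural step satisfies the hypothesis of (∗), after renaming $\mathit{res}$ or adding the branch condition. Apply the induction hypothesis, T-Sub, and T-Let or T-If.

**Terms, assumptions and assertions.** The premise of T-Assert holds because the program is safe. In each case the output formula implies that step $t$ exists and determines its result. So (∗) applies.

**Allocation.** The output of T-MkArray presents $w_t+\mathrm{new}_t$ in $H_{t+1}$, because $R_{\mathit{seed}}$ uses the predicted initial values. So (∗) applies.

**Reads.** Let $c$ be the value of $y$. By safety, step $t$ exists, and $w_t(c)>0$. Use Move to pass to a layout in which $c$ has parent $y$, and hence path $y[0]$. Then T-Deref applies, and its output formula implies $\mathit{res}=H_t(c)$. Its output map still presents $w_t$, so (∗) applies.

**Assignments.** For $x:=y$, let $c$ be the value of $x$. By safety, step $t$ exists, and $w_t(c)=1$. Let $V$ consist of $c$ and the support of $w_{t+1}$. Give $c$ the parent $x$. Give every other cell of $V$ its parent in a layout for $w_{t+1}$ in $S_{t+1}$, replacing the parent $c$ by $y$ wherever it occurs.

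No cell now has parent $c$, so this is a layout of $V$ in both $S_t$ and $S_{t+1}$. Use Move to pass to the map that presents $w_t|_V$ with this layout. Then T-Assign applies, and its output presents $w_t|_V$ in $H_{t+1}$. So (∗) applies.

**Calls.** Let $p$ be the entry point of the call, and let $\beta$ be the activation started by step $t$. In T-Call, instantiate the callee's ghost parameter by $t+1$. Let $\psi_0$ be $\exists\mathit{next}.\,\mathrm{At}_p(g,t)$, and let $\Delta_0$ present $v_\beta$ in $S_t$.

The substitution $\sigma$ preserves presentation even when arguments repeat. Indeed, two parameters with the same value cannot have a common live index, since the two paths would denote the same cell. Thus $\sigma\Delta$ presents $w_{t+1}$. As $w_t=v_\beta+w_{t+1}$, Lemma B.5 shows that $\Gamma_p$ is a subtype of the input of T-Call.

The output of T-Call introduces a time $t'$ at which the frame that began at $t+1$ is at the exit of its body. Hence $t'=\mathrm{end}\,\beta$, and the output formula implies $\mathrm{At}_{p'}(g,t'+1)$ for the exit point $p'$ of the call. No cell in the support of $v_\beta$ has been written, so $\Delta_0$ still presents $v_\beta$ in $H_{t'}$. The other summand presents $w_{t'}$. Since $w_{t'+1}\le v_\beta+w_{t'}$, Lemma B.5 gives the subtyping to $\Gamma_{p'}$, with witness $t'+1$.

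Every ownership value in this typing is $1$ or a sum of values of the holdings of Lemma B.1. For finite $k$, it is therefore a multiple of $1/k$. This proves (c)⇒(a) and completes the proof of Theorem 3.4. □
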